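\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\d{{\mathrm d}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title[Individual tariffs and rolling blackouts]{Mean field agency problem with variance-driven accidents: individual tariffs, rolling blackouts and an arcsine law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the demand-response problem of Mastrolia and Zhang, in which a producer contracts with a mean field of consumers whose accident rate is proportional to the variance of consumption. We allow any power $p>0$ of the variance. The known solution pays everyone the same compensation per accident, and we ask what the producer gains by using each consumer's own accident record. For $p>1/2$, and so in the original model, the value is infinite on every horizon. For $p=1/2$ it is finite if and only if an explicit integral of the parameters is at most $3\sqrt3/2$. For $p<1/2$ we compute it up to an error that stays bounded as the accident rate grows. In that limit, all asymptotically optimal contracts produce rolling blackouts: consumers suffer the same number of accidents to leading order, at staggered times, and the share suffered by a given date follows Lamperti's generalized arcsine law of index $1/(1+p)$. The proofs rest on a sharp entropy inequality for counting processes.
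\end{abstract}

\maketitle

\section{Introduction}

Continuous-time contract theory goes back to Holmstr\"om and Milgrom \cite{HM}. A Principal who cannot see an agent's effort pays him according to the path of his output. Sannikov \cite{San} and Cvitani\'c, Possama\"i and Touzi \cite{CPT} turned this bilevel problem into a control problem, and Elie, Mastrolia and Possama\"i \cite{EMP} extended the reduction to a mean field of agents. One application is electricity demand-response \cite{APT,EHMP}, where a producer rewards consumers for lowering the level and the variability of their consumption.

Mastrolia and Zhang \cite{MZ} added accidents whose frequency depends on the law of the population. In their demand-response model, the gap $X$ between a consumer's baseline and his consumption satisfies
\begin{equation}\label{intro:X}
\d X_t=(\alpha^0_t+k_1\E[X_t])\d t+\sigma\d W_t-\d J_t,\qquad
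\lambda_t=\kappa e^{-k_2\alpha^1_t}\Var(X_t)^p,
\end{equation}
with $\kappa=p=1$. Here $J$ counts the consumer's power cuts, $\lambda$ is its intensity and $(\alpha^0,\alpha^1)$ is the hidden effort. A contract pays $Z_t$ per unit of continuous variation of $X$ and $U_t$ per accident. We distinguish two kinds of contracts.

\begin{itemize}
\item \textbf{Uniform tariffs.} The rates $Z_t,U_t$ depend only on time and on the law of the population. The HJB equation of \cite{MZ} optimizes over this class, since its supremum stands outside the integral against the law. It is solved explicitly on short horizons in \cite[Section 4]{MZ}.
\item \textbf{Individual tariffs.} All consumers sign the same contract, but the rates may depend on the signer's own past, as in a bonus-malus system. The bilevel problem of \cite{MZ} allows these contracts. They let the producer correlate a consumer's accident rate with his position, and thereby steer the variance that drives everybody's accidents.
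\end{itemize}

How much are individual tariffs worth, and what do the best ones do? We answer both questions for all $\kappa,p>0$. The model is stated in Section \ref{sec:model}. The answers involve it through one explicit number $A$, proportional to $\kappa$ and defined in \eqref{def:A}, and through
\[
\nu:=\frac1{1+p},\qquad C_p:=\nu(1-\nu)^p=\frac{p^p}{(1+p)^{1+p}}.
\]

\textbf{Value of the producer: the standard deviation is critical.}
Theorem \ref{thm:value} gives the following description of the value $V_0^P$.
\begin{itemize}
\item If $p>1/2$, then $V_0^P=+\infty$ for every horizon and all parameters.
\item If $p=1/2$, then $V_0^P<\infty$ if and only if $A\le 3\sqrt3/2$.
\item If $p<1/2$, then $V_0^P=\frac{1-2p}{k_2}(C_pA)^{1/(1-2p)}+O(1)$, uniformly in $\kappa$.
\end{itemize}
Uniform tariffs, by contrast, have a finite value for all $p<1$, and it is $O(\kappa^{1/(1-p)})$ for large $\kappa$. The first item shows that the optimality claim of \cite[Proposition 4.1]{MZ} cannot hold for the full bilevel problem and has to be read within uniform tariffs.\footnote{Numbered references to \cite{MZ} are to the arXiv version of July 2022.} The reason is that an accident brings the consumer the reward $\alpha^1$, so dispersion is a source of surplus. Staggering $n$ accidents per consumer creates a variance of order $n^2$, which disappears before the terminal date at which it would be penalized.

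\medskip
\textbf{Optimal policy: rolling blackouts and the arcsine law.}
Theorem \ref{thm:shape} shows that there is asymptotically only one best way to stagger many accidents. In an explicit deterministic clock $x\in[0,1]$, the process $J/n$ must converge in law to
\begin{equation}\label{def:L}
L^\star_x:=\frac{R\,x^{1+p}}{R\,x^{1+p}+(1-x)^{1+p}},
\end{equation}
where $R$ is the ratio of two independent standard positive $\nu$-stable variables. The marginals of $L^\star$ are Lamperti's generalized arcsine laws \cite{Lam,BPY}. For $p=1$ and $x=1/2$ one finds L\'evy's arcsine law. The law of $\log R$ is also the bridge distribution of Wang and Louis \cite{WL}, under which a randomly shifted logistic curve has a logistic mean. These laws and their moments are classical. Our contribution is to identify $L^\star$ as the unique optimizer.

\medskip
\textbf{Method: a sharp entropy inequality.}
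In Section \ref{sec:upper} we reduce the problem to a trade-off between the entropy of $J$ and its dispersion. The contracts used in the reduction are those of \cite{EMRT,MZ}. The link between exponential intensities and entropy is known, and Cohen and Priya \cite{CP} use it in finite-state mean field control. Bonnet and Rossi \cite{BR} maximize a terminal variance under a quadratic control cost and find a critical horizon for the regularity of optimal controls. The new tool here is Theorem \ref{thm:entropy}, which solves the trade-off for counting processes with an error that does not grow with the number of jumps. This precision decides the boundary case $A=3\sqrt3/2$. Section \ref{sec:rolling} constructs contracts that match it.

\section{Demand-response model and Stackelberg game}\label{sec:model}

We follow \cite[Section 4.1]{MZ}, with the extra parameters $\kappa$ and $p$. Fix
\[
T,\sigma,\gamma,k_2,\theta,\kappa,p>0,\qquad x_0,k_1,\beta,\delta,\hat R_0\in\R.
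\]
Let $f,g:[0,T]\times\R\to\R$ be continuous, of at most linear growth, with $f(t,x)-g(t,x)=\delta x$. Under $\P$, let $W$ be a Brownian motion and $J$ an independent Poisson process of rate one. Set $X=x_0+\sigma W-J$ and $X^c=X+J$. We use the augmented filtration $(\mathcal F_t)$ of $X$, which is also that of $(W,J)$.

\subsection{Efforts of the consumers}
A \emph{flow} is a family $\mu=(\mu_t)_{t\le T}$ of laws on $\R$ whose means $\bar\mu_t$ and variances $v_t$ are bounded Borel functions of $t$, with $v_t>0$ for $t>0$. For a flow $\mu$ and a predictable $\R^2$-valued process $\alpha$, put
\[
b_t=\alpha^0_t+k_1\bar\mu_t,\qquad \lambda_t=\kappa e^{-k_2\alpha^1_t}v_t^p,\qquad \Lambda_t=\int_0^t\lambda_s\d s .
\]
We call $\alpha$ an \emph{effort} if $\int_0^T(|\alpha_t^0|^2+\lambda_t)\d t<\infty$ a.s. and
\begin{equation}\label{density}
\frac{\d\P^{\alpha,\mu}}{\d\P}:=\exp\Big(\int_0^T\frac{b_t}{\sigma}\d W_t-\int_0^T\frac{b_t^2}{2\sigma^2}\d t+\int_0^T\log\lambda_t\,\d J_t-\Lambda_T+T\Big)
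\end{equation}
has mean one. Under $\P^{\alpha,\mu}$, the process $W^{\alpha,\mu}=W-\int_0^\cdot b_t\d t/\sigma$ is a Brownian motion and $J$ has intensity $\lambda$.

\subsection{The bilevel problem}
A contract is an $\mathcal F_T$-measurable real variable $\xi$. The consumer's net gain and the producer's payoff are
\begin{align*}
G^\alpha&:=\xi-\int_0^T\Big(\frac{|\alpha^0_t|^2}2-f(t,X_t)\Big)\d t+\int_0^T\alpha^1_t\d J_t,\\
\Pi(\xi,\alpha,\mu)&:=\E^{\alpha,\mu}\Big[\beta X_T-\xi-\int_0^Tg(t,X_t)\d t\Big]-\frac\theta2v_T .
\end{align*}
The value $V_0^P$ is the supremum of $\Pi$ over the \emph{feasible} triples, which are those satisfying
\begin{align*}
\text{(IC): }&\alpha\text{ maximizes }\tilde\alpha\mapsto\E^{\tilde\alpha,\mu}[-e^{-\gamma G^{\tilde\alpha}}]\text{ over all efforts},\\
\text{(R): }&\E^{\alpha,\mu}[-e^{-\gamma G^\alpha}]\ge -e^{-\gamma\hat R_0},\\
\text{(MF): }&\P^{\alpha,\mu}\circ X_t^{-1}=\mu_t\text{ for all }t,\\
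\text{(I): }&\E^{\alpha,\mu}\Big[|\xi|+\int_0^T|\alpha^0_t|^2\d t+\int_0^T|\alpha^1_t|\d J_t\Big]<\infty .
\end{align*}

\begin{remark}
Our conclusions do not come from a choice of integrability conditions.
\begin{itemize}
\item[-] The upper bounds need only (I). This follows from the exponential moment conditions of \cite{MZ}, because these make $\xi$ and $G^\alpha$ integrable and $\lambda(\alpha^1)^+$ is bounded.
\item[-] The lower bounds use only contracts with bounded $Z$ and $U$, which is the admissibility criterion applied in \cite[Section 4.3]{MZ}. These contracts have exponential moments of all orders in equilibrium, and we check (IC) against every effort.
\end{itemize}
As in \cite{MZ}, efforts are unconstrained and the producer selects the equilibrium.
\end{remark}

\section{Bounding the bilevel problem}\label{sec:upper}

Let $h$ solve $h'+k_1h+\delta=0$ with $h_T=\beta$, and set
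\[
c:=1+\gamma\sigma^2,\qquad \chi:=\frac{k_2}{k_2+\gamma},\qquad \rho:=\frac{\chi-1-\log\chi}{\gamma}>0,
\]
\begin{equation}\label{def:A}
a_t:=\kappa e^{-1-k_2(h_t+\rho)},\qquad A:=\int_0^Ta_t\d t,\qquad \tau(t):=\frac1A\int_0^ta_s\d s .
\end{equation}
The number $A$ does not depend on $\theta$ or $\sigma$, and the clock $\tau$ does not depend on $\kappa$. We also set
\begin{equation}\label{def:Psi}
\Psi(n):=n\big[1-2p+\log(C_pA\,n^{2p-1})\big]\quad(n>0),\qquad \Psi(0):=0 .
\end{equation}
The letter $K$ denotes constants that may depend on the data, but not on $\kappa$, on $n$ or on the contract. When $(\alpha,\mu)$ is fixed we write $\E$ for $\E^{\alpha,\mu}$.

\subsection{Incentive compatibility and reduced payoff}
Under (I) we have $\E\int_0^T|\alpha^1_t|\lambda_t\d t<\infty$. Since $v$ is bounded, this gives
\begin{equation}\label{LlogL}
\E\int_0^T\lambda_t(1+|\log\lambda_t|)\d t<\infty .
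\end{equation}
With (MF) we also get $J_T\in L^2$, because $X_T$ and $X^c_T$ are in $L^2$. Define
\[
\mathcal S:=\E\int_0^T\lambda_t\Big(1+\log\frac{a_tv_t^p}{\lambda_t}\Big)\d t,\qquad
\Delta:=\Big(\E\int_0^T\Big|\alpha^0_t-\frac{h_t}c\Big|^2\d t\Big)^{1/2},
\]
\begin{equation}\label{reduced}
\widehat\Pi(\alpha,\mu):=h_0x_0-\hat R_0+\int_0^T\frac{h_t^2}{2c}\d t-\frac c2\Delta^2-\frac\theta2v_T+\frac{\mathcal S}{k_2}.
\end{equation}
The next result is the form of \cite[Theorem 3.5]{MZ} that we need. We prove it directly under our assumptions.

\begin{proposition}[Reduction]\label{prop:reduction}
\leavevmode
\begin{itemize}
\item[1).] Every feasible triple satisfies $\Pi(\xi,\alpha,\mu)\le\widehat\Pi(\alpha,\mu)$.
\item[2).] Let $\alpha$ be a bounded effort and let $(\alpha,\mu)$ satisfy \textup{(MF)}. Set $Z=\alpha^0$, $U=-\alpha^1-\gamma^{-1}\log\chi$ and
\begin{equation}\label{contract}
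\begin{aligned}
\xi={}&\hat R_0+\int_0^TZ_t\d X^c_t+\int_0^TU_t\d J_t\\
&-\int_0^T\Big(f(t,X_t)+\frac{1-\gamma\sigma^2}2Z_t^2+k_1\bar\mu_tZ_t+\frac{\lambda_t}{k_2+\gamma}\Big)\d t .
\end{aligned}
\end{equation}
Then $(\xi,\alpha,\mu)$ is feasible and $\Pi(\xi,\alpha,\mu)=\widehat\Pi(\alpha,\mu)$.
\end{itemize}
\end{proposition}

\begin{proof}
\textit{Step 1. An identity.} Put
\[
\Gamma_t:=\sigma\int_0^t\alpha^0_s\d W^{\alpha,\mu}_s+\frac{\gamma\sigma^2}2\int_0^t|\alpha^0_s|^2\d s-\frac{\log\chi}\gamma J_t-\frac{1-\chi}\gamma\Lambda_t .
\]
Under (I) and (MF) we have $\E[\Gamma_T]=\E\int_0^T(\frac{\gamma\sigma^2}{2}|\alpha^0_t|^2+\rho\lambda_t)\d t$. Integrating $\d(h_t\bar\mu_t)$ gives
\[
\beta\bar\mu_T+\delta\int_0^T\bar\mu_t\d t=h_0x_0+\E\int_0^Th_t(\alpha^0_t-\lambda_t)\d t.
\]
Moreover $k_2(\alpha^1_t-h_t-\rho)=1+\log(a_tv_t^p/\lambda_t)$. Expressing $\xi$ through $G^\alpha$, we obtain
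\begin{equation}\label{identity}
\Pi(\xi,\alpha,\mu)=\widehat\Pi(\alpha,\mu)-\E[G^\alpha-\hat R_0-\Gamma_T].
\end{equation}

\noindent\textit{Step 2. First order conditions.} Take a feasible triple. By (R) there is a probability $\Q$ whose density with respect to $\P^{\alpha,\mu}$ is proportional to $e^{-\gamma G^\alpha}$. Let $\vartheta\le T$ be a stopping time up to which $W^{\alpha,\mu}$, $J$, $\Lambda$ and $\int_0^\cdot|\alpha^0_t|\d t$ are bounded. Adding $\varepsilon\mathbf 1_{[0,\vartheta]}$ to $\alpha^0$, respectively to $\alpha^1$, gives an effort. It multiplies the expected utility by
\begin{gather*}
\E^\Q\exp\Big(\frac\varepsilon\sigma W^{\alpha,\mu}_\vartheta+\gamma\varepsilon\int_0^\vartheta\alpha^0_t\d t+\frac{\varepsilon^2}2(\gamma-\sigma^{-2})\vartheta\Big),\\
\text{respectively}\quad \E^\Q\exp\big(-(k_2+\gamma)\varepsilon J_\vartheta+(1-e^{-k_2\varepsilon})\Lambda_\vartheta\big).
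\end{gather*}
By (IC), both derivatives at $\varepsilon=0$ vanish, for every such $\vartheta$. Hence $W^{\alpha,\mu}+\gamma\sigma\int_0^\cdot\alpha^0_t\d t$ and $J-\chi\Lambda$ are $\Q$-local martingales. The positive process $e^{\gamma\Gamma}$ is the stochastic exponential of
\[
\gamma\sigma\int_0^\cdot\alpha^0_t(\d W_t^{\alpha,\mu}+\gamma\sigma\alpha^0_t\d t)+(\chi^{-1}-1)(J-\chi\Lambda),
\]
so $\E^\Q[e^{\gamma\Gamma_T}]\le1$. Together with (R), this gives $\E[e^{-\gamma(G^\alpha-\hat R_0-\Gamma_T)}]\le1$. Jensen's inequality and \eqref{identity} prove 1).

\medskip
\noindent\textit{Step 3. Verification.} For the contract \eqref{contract}, (I) holds and $G^\alpha=\hat R_0+\Gamma_T$, so $\Pi=\widehat\Pi$. Let $\tilde\alpha$ be any effort, and write its intensity as $\tilde\lambda=y\lambda$. Substitution gives
\[
e^{-\gamma(G^{\tilde\alpha}-\hat R_0)}=M_T\exp\Big(\frac\gamma2\int_0^T|\tilde\alpha^0_t-\alpha^0_t|^2\d t+\int_0^T\log(\chi y_t^{\gamma/k_2})\d J_t+(1-\chi)\Lambda_T\Big),
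\]
where $M$ is the stochastic exponential of $-\gamma\sigma\int_0^\cdot\alpha^0_t\d W_t^{\tilde\alpha,\mu}$. Let $q=\min(1,\chi y^{\gamma/k_2})$. Young's inequality gives $(1-q)y=(y-\chi y^{1/\chi})^+\le1-\chi$. The right-hand side above is therefore at least $M_TM'_T$, where
\[
M'_t:=\exp\Big(\int_0^t\log q_s\,\d J_s+\int_0^t(1-q_s)\tilde\lambda_s\d s\Big)\le e^{\Lambda_T},
\]
and it equals $M_TM'_T$ when $\tilde\alpha=\alpha$. Under $\P^{\tilde\alpha,\mu}$, $M$ is a continuous square integrable martingale and $M'$ is a bounded martingale of finite variation. Their product has mean one. This proves (IC) and (R).
\end{proof}

\subsection{An entropy inequality for counting processes}
We identify a counting path on $[0,T]$ with its jump times $T_1<\dots<T_N$. It is a point of $\bigsqcup_{N\ge0}\{0<t_1<\dots<t_N\le T\}$. We equip this space with Lebesgue measure, giving mass one to the empty configuration.

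We recall a classical formula, see \cite{McF} and \cite[Sections 7.2 and 7.6]{DVJ}. Suppose that $J$ has intensity $\lambda$ in some filtration and that \eqref{LlogL} holds. Let $\hat\lambda$ be the predictable projection of $\lambda$ on the filtration of $J$. Then $J$ has the density $\varphi=\exp(\int_0^T\log\hat\lambda_t\d J_t-\int_0^T\hat\lambda_t\d t)$. Its entropy $\mathsf H(J):=-\E\log\varphi(J)$ thus equals $\E\int_0^T\hat\lambda_t(1-\log\hat\lambda_t)\d t$. The inequalities of Jensen and Gibbs give
\begin{equation}\label{gibbs}
\E\int_0^T\lambda_t(1-\log\lambda_t)\d t\le\mathsf H(J)\le-\E\log\psi(J)
\end{equation}
for every $\psi\ge0$ of integral at most one. The first inequality is an equality if $\lambda=\hat\lambda$.

\begin{theorem}[Entropy and dispersion]\label{thm:entropy}
Let $J$ be a counting process with a positive intensity $\lambda$ satisfying \eqref{LlogL}, and with $J_T\in L^2$. Put $n=\E[J_T]$ and $s_t=\Var(J_t)^{1/2}$. For every $r\ge\max(1,s_T)$,
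\begin{equation}\label{entropy}
\E\int_0^T\lambda_t\Big(1+\log\frac{a_t(s_t+r)^{2p}}{\lambda_t}\Big)\d t\le\Psi(n)+30(1+p)r .
\end{equation}
\end{theorem}

\begin{proof}
We apply \eqref{gibbs} to a test density $\psi$. It describes a birth process with rates proportional to $j(N-j)$, run in a logistic clock and located by the sum of its jump times.

\medskip
\noindent\textit{Step 1. The clock.} Let $m_t=\E[J_t]$, so that $\d m_t=\bar\lambda_t\d t$ with $\bar\lambda_t=\E[\lambda_t]>0$. For deterministic $\phi$ we have $\E\sum_j\phi(T_j)=\int_0^T\phi\,\d m$. Put
\[
B(z):=\big(\sqrt{z(n-z)}+r\big)^2,\qquad B_t:=B(m_t),\qquad u(t):=\int_{n/2}^{m_t}\frac{n\,\d z}{B(z)} .
\]
Then $u$ is absolutely continuous and strictly increasing, with $u'=n\bar\lambda/B$ and $|u|\le|\log\frac{m}{n-m}|$. Since $\int_0^n(z(n-z))^{-1/2}\d z=\pi$ and $\log(1+z)\le z$, we have
\begin{equation}\label{clock}
\begin{gathered}
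\frac1n\int_0^T|u|\,\d m\le\log4,\qquad \int_0^T\frac{r}{\sqrt{B_t}}\,\d m_t\le\pi r,\\
\int_0^T\log B_t\,\d m_t\le2(n\log n-n)+2\pi r .
\end{gathered}
\end{equation}

\noindent\textit{Step 2. The test density.} For $N\ge1$ and $u_1<\dots<u_N$, set $w_j=j(N-j)/(\nu n)$ and
\[
g_N(u_1,\dots,u_N):=\frac N{2n}\exp\Big(-\frac1n\Big|\sum_{j=1}^Nu_j\Big|\Big)\prod_{j=1}^{N-1}w_je^{-w_j(u_{j+1}-u_j)} .
\]
Set $g_0:=1$. The linear map sending $(u_j)$ to its sum and its $N-1$ gaps has Jacobian $N$, so $g_N$ is a probability density. As $\sum_Ne^{-|N-n|}\le4$, the function
\[
\psi(t_1,\dots,t_N):=\tfrac14e^{-|N-n|}\,g_N\big(u(t_1),\dots,u(t_N)\big)\prod_{j=1}^Nu'(t_j)
\]
has integral at most one. Stirling's bound $N!^2\ge2\pi N(N/e)^{2N}$ gives
\[
\frac N{2n}\prod_{j=1}^{N-1}w_j=\frac{\nu\,N!^2}{2N(\nu n)^N}\ge\nu\,\frac{(N/e)^{2N}}{(\nu n)^N}.
\]
For $N=0$ the last expression is $\nu\le g_0$. Along the path of $J$, where $N=J_T$,
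\[
\sum_{j=1}^{N-1}w_j\big(u(T_{j+1})-u(T_j)\big)=\int_0^T\frac{J_t(J_T-J_t)}{\nu B_t}\,\d m_t .
\]
We now use $\E|N-n|\le r$, $\E[N\log N]\ge n\log n$ and the first bound of \eqref{clock}. They yield
\begin{equation}\label{cross}
\begin{aligned}
-\E\log\psi(J)\le{}&r+\log\frac{16}\nu+n\log\nu-2(n\log n-n)\\
&+\int_0^T\Big(\frac{\E[J_t(J_T-J_t)]}{\nu B_t}+\log B_t-\log\bar\lambda_t\Big)\d m_t .
\end{aligned}
\end{equation}
The term $\int_0^T\log\bar\lambda\,\d m$ is finite by \eqref{LlogL} and Jensen's inequality.

\medskip
\noindent\textit{Step 3. A pointwise bound.} Fix $t$. By the Cauchy--Schwarz inequality,
\[
\E[J_t(J_T-J_t)]=m_t(n-m_t)+\operatorname{Cov}(J_t,J_T)-s_t^2\le B_t+rs_t-s_t^2 .
\]
Write $y=(s_t+r)/\sqrt{B_t}$, $\varepsilon=r/\sqrt{B_t}\le1$ and $y_*=\sqrt{1-\nu}$. Then $(rs_t-s_t^2)/B_t\le3\varepsilon y-y^2$. Since $p=y_*^2/\nu$, the concavity of the logarithm gives $2p\log y\le p\log(1-\nu)+2y_*(y-y_*)/\nu$. Finally,
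\[
1+3\varepsilon y-y^2+2y_*(y-y_*)\le1-2y_*^2+\big(y_*+\tfrac32\varepsilon\big)^2\le\nu+6\varepsilon .
\]
Combining these estimates, we get
\begin{equation}\label{pointwise}
\frac{\E[J_t(J_T-J_t)]}{\nu B_t}+2p\log(s_t+r)\le p\log B_t+1+p\log(1-\nu)+\frac{6r}{\nu\sqrt{B_t}} .
\end{equation}

\noindent\textit{Step 4. Conclusion.} By \eqref{gibbs}, the left-hand side of \eqref{entropy} is at most
\[
-\E\log\psi(J)+\int_0^T\big(\log a_t+2p\log(s_t+r)\big)\d m_t.
\]
Jensen's inequality gives $\int_0^T\log(a/\bar\lambda)\d m\le n\log(A/n)$. With \eqref{cross}, \eqref{pointwise} and \eqref{clock}, we obtain the bound
\[
n\log\frac An+n\log\nu+n+np\log(1-\nu)+2p(n\log n-n)+\big(1+8\pi(1+p)\big)r+\log\frac{16}\nu .
\]
The first five terms add up to $\Psi(n)$. Since $r\ge1$, the rest is at most $30(1+p)r$.
\end{proof}

\begin{corollary}[Upper bound]\label{cor:upper}
Every feasible triple satisfies, with $n=\E[J_T]$,
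\[
\Pi(\xi,\alpha,\mu)\le\frac{\Psi(n)}{k_2}+K-\frac c4\Delta^2-\frac\theta4v_T .
\]
\end{corollary}

\begin{proof}
Up to a deterministic term, $X_t+J_t$ equals $\int_0^t(\alpha^0_s-h_s/c)\d s+\sigma W_t^{\alpha,\mu}$. Its standard deviation is thus at most $\sqrt T(\Delta+\sigma)$, and
\begin{equation}\label{def:r}
|\sqrt{v_t}-s_t|\le r,\quad s_T\le r,\qquad\text{where } r:=1+\sqrt T(\Delta+\sigma)+\sqrt{v_T}.
\end{equation}
Theorem \ref{thm:entropy} gives $\mathcal S\le\Psi(n)+30(1+p)r$. We conclude by Proposition \ref{prop:reduction}, since $30(1+p)r/k_2\le K+\frac c4\Delta^2+\frac\theta4v_T$.
\end{proof}

\section{Rolling blackouts: value and optimal incentive policy}\label{sec:rolling}

\subsection{The arcsine profile}
Let $S,S'$ be independent with Laplace transform $e^{-z^\nu}$, let $R=S/S'$, and define $L^\star$ by \eqref{def:L}. By \cite{Lam}, $\log R$ has the bounded density $\frac{\sin\pi\nu}{2\pi(\cosh\nu z+\cos\pi\nu)}$. For $z>0$,
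\begin{equation}\label{stieltjes}
\E\frac1{1+zR}=\int_0^\infty\E[S'e^{-yS'}]\,\E[e^{-yzS}]\,\d y=\frac1{1+z^\nu}.
\end{equation}
With $z=(x/(1-x))^{1/\nu}$, this says that $\E[L^\star_x]=x$. The paths of $L^\star$ solve
\begin{equation}\label{logistic}
\frac{\d L_x}{\d x}=\frac{L_x(1-L_x)}{\nu\,x(1-x)},\qquad 0<x<1 .
\end{equation}
Taking expectations gives $\E[L^\star_x(1-L^\star_x)]=\nu x(1-x)$. Hence
\begin{equation}\label{moments}
\E[L^\star_x]=x,\qquad \Var(L^\star_x)=(1-\nu)x(1-x).
\end{equation}

For $L\in C([0,1])$, let $\Ent(L)=\int_0^1\ell_x\log\ell_x\,\d x$ if $L=\int_0^\cdot\ell_x\d x$ with $\ell\ge0$, and $\Ent(L)=+\infty$ otherwise.

\begin{lemma}[Variational characterization]\label{lem:fluid}
Let $L$ be a random element of $C([0,1])$ with $L_1=1$ and $\E[\Ent(L)]<\infty$. Put $\bar L_x=\E[L_x]$. Then
\begin{equation}\label{fluid}
p\int_0^1\log\Var(L_x)\,\d\bar L_x-\E[\Ent(L)]\le\log C_p-2p,
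\end{equation}
with equality if and only if $L$ has the law of $L^\star$.
\end{lemma}

\begin{proof}
Let $\ell=L'$ and $w=L(1-L)$, and denote expectations by a bar. Set $\varrho=\Var(L)/(\bar L(1-\bar L))$, so that $\bar w=\bar L(1-\bar L)(1-\varrho)$. A change of variables gives
\begin{equation}\label{minus2}
\int_0^1\ell\log w\,\d x=\int_0^1\bar\ell\log\big(\bar L(1-\bar L)\big)\d x=-2 .
\end{equation}
In particular $\bar w>0$ almost everywhere on $\{\bar\ell>0\}$. On that set put
\[
D_x:=\E\Big[\ell_x\log\frac{\ell_x/\bar\ell_x}{w_x/\bar w_x}\Big]
=\E[\ell_x\log\ell_x]-\E[\ell_x\log w_x]-\bar\ell_x\log\bar\ell_x+\bar\ell_x\log\bar w_x,
\]
and put $D_x=0$ elsewhere. This is $\bar\ell_x$ times a relative entropy, so $D_x\ge0$. The first three terms on the right are integrable in $x$. The fourth is nonpositive, so it is integrable too. By \eqref{minus2},
\begin{equation}\label{decomp}
\E[\Ent(L)]=\Ent(\bar L)-\int_0^1\log(1-\varrho)\,\d\bar L+\int_0^1D_x\d x .
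\end{equation}
The left-hand side of \eqref{fluid} therefore equals
\[
-2p+\int_0^1\log\big(\varrho^p(1-\varrho)\big)\d\bar L-\Ent(\bar L)-\int_0^1D_x\d x .
\]
We have $\varrho^p(1-\varrho)\le C_p$, with equality only at $\varrho=1-\nu$. We also have $\Ent(\bar L)\ge0$, with equality only if $\bar L_x=x$. This proves \eqref{fluid}.

Equality holds exactly when $\bar L_x=x$, $\varrho=1-\nu$ and $\ell=w/\bar w$ almost everywhere. These conditions hold for $L^\star$. Conversely, they imply \eqref{logistic}. Since $L$ runs continuously from $0$ to $1$, it then has the form \eqref{def:L} for some random $R\in(0,\infty)$. The condition $\bar L_x=x$ says that $\E[(1+zR)^{-1}]=(1+z^\nu)^{-1}$ for all $z>0$. By \eqref{stieltjes} and the uniqueness of Stieltjes transforms, $R$ has the law of $S/S'$.
\end{proof}

\begin{remark}
Formula \eqref{decomp} has a statistical consequence. Let $Y$ have a continuous distribution function $F$, and let $L$ be the conditional distribution function of $F(Y)$ given a covariate $\mathbf X$. Then $\E[\Ent(L)]$ is the mutual information $\mathsf I(\mathbf X;Y)$, and $\mathcal R^2:=\int_0^1\varrho_x\d x$ is the integrated $R^2$ of Azadkia and Roudaki \cite{AR}. Jensen's inequality gives $\mathsf I(\mathbf X;Y)\ge-\log(1-\mathcal R^2)$. The profiles $L^\star$ attain this bound at every value of $\mathcal R^2\in(0,1)$.
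\end{remark}

\subsection{Construction and admissibility of the tariffs}

\begin{proposition}[Lower bound]\label{prop:lower}
For every integer $n\ge0$, there are feasible triples with a contract of the form \eqref{contract}, bounded $Z$ and $U$, and $\E[J_T]$ arbitrarily close to $n$, such that
\[
\Pi(\xi,\alpha,\mu)\ge\frac{\Psi(n)}{k_2}-K .
\]
In these contracts $Z=h/c$, and $U_t$ depends only on $t$ and on the consumer's past accidents.
\end{proposition}

\begin{proof}
\textit{Step 1. A schedule with exactly $n$ accidents.} We construct a counting process $J$ with $J_T=n$ such that, with $v_t=\sigma^2t+\Var(J_t)$,
\begin{equation}\label{target}
\mathsf H(J)+\E\sum_{j}\log(a_{T_j}v_{T_j}^p)\ge\Psi(n)-K .
\end{equation}
For $n=0$ take $J=0$. For $n\ge1$, let $\eta_1,\dots,\eta_n$ be independent standard logistic variables, independent of $R$. Set
\[
Y_i=\eta_i-\log R,\qquad x_i=\frac1{1+e^{-\nu Y_i}},\qquad t_i=\tau^{-1}(x_i),\qquad J_t=\sum_{i=1}^n\mathbf 1_{\{t_i\le t\}} .
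\]
Given $R$, the $x_i$ are independent with distribution function $L^\star$. By \eqref{moments}, each $x_i$ is uniform on $[0,1]$, and
\[
v_t\ge\Var\big(\E[J_t\,|\,R]\big)=n^2(1-\nu)\tau(t)(1-\tau(t)).
\]
As $\E\log(x_i(1-x_i))=-2$, we deduce
\begin{equation}\label{low:var}
\E\sum_i\log v_{t_i}^p\ge pn\big(2\log n+\log(1-\nu)-2\big).
\end{equation}

Let $\mathsf h$ denote differential entropy, and let $\bar Y,\bar\eta$ be the averages of the coordinates of $Y,\eta$. These four variables have bounded densities and finite second moments, hence finite entropies. The data processing inequality \cite{CT} gives
\[
\mathsf h(Y)-\mathsf h(\eta)=\mathsf I(Y;R)\ge\mathsf I(\bar Y;R)=\mathsf h(\bar Y)-\mathsf h(\bar\eta).
\]
Here $\mathsf h(\eta)=2n$. The density of $\bar Y$ is bounded by the supremum of that of $\log R$, so $\mathsf h(\bar Y)\ge-K$. Comparison with a Gaussian of variance $\pi^2/(3n)$ gives $\mathsf h(\bar\eta)\le K-\frac12\log n$. Thus
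\[
\mathsf h(Y)\ge2n+\tfrac12\log n-K.
\]
We have $\d t_i/\d Y_i=\nu x_i(1-x_i)A/a_{t_i}$, and ordering the exchangeable vector $(t_i)$ lowers its entropy by $\log n!$. Since $\log n!\le n\log n-n+\frac12\log n+1$,
\[
\mathsf H(J)+\E\sum_i\log a_{t_i}=\mathsf h(Y)+n\log(\nu A)-2n-\log n!\ge n\Big(1+\log\frac{\nu A}n\Big)-K .
\]
Adding \eqref{low:var} proves \eqref{target}.

\medskip
\noindent\textit{Step 2. Truncation.} Keep $n$ and $\kappa$ fixed. Let $\Q_0$ be the law of a Poisson process of intensity $t^p$. Its density $\varphi_0$ is proportional to $\prod_jT_j^p$. Let $F$ be the density of the law in Step 1 with respect to $\Q_0$. The variable $\sum_j(1+|\log T_j|)$ is integrable under both laws, because the $t_i$ have bounded densities. Since $\mathsf H(J)$ is finite, $F\log F\in L^1(\Q_0)$.

Let $F_\varepsilon$ be $(\varepsilon\vee F)\wedge\varepsilon^{-1}$ divided by its $\Q_0$-mean. Put
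\[
\Q_\varepsilon=F_\varepsilon\Q_0,\qquad v^\varepsilon_t=\sigma^2t+\Var_{\Q_\varepsilon}(J_t).
\]
As $\varepsilon\to0$ we have $F_\varepsilon\to F$, and eventually $F_\varepsilon\le2(1+F)$. Hence $\E^{\Q_\varepsilon}[J_T]\to n$ and $v^\varepsilon_t\to v_t$. The functions $v^\varepsilon$ are uniformly bounded, and $v_t^\varepsilon\ge\sigma^2t$. By dominated convergence,
\[
\mathcal S_\varepsilon:=\E^{\Q_0}\Big[F_\varepsilon\Big(-\log(F_\varepsilon\varphi_0)+\sum_j\log\big(a_{T_j}(v^\varepsilon_{T_j})^p\big)\Big)\Big]
\]
tends to the left-hand side of \eqref{target}.

\medskip
\noindent\textit{Step 3. Implementation.} Fix $\varepsilon\in(0,1)$. By martingale representation, the density process $M$ of $\Q_\varepsilon$ with respect to $\Q_0$ satisfies
\[
\d M_t=M_{t-}(y_t-1)(\d J_t-t^p\d t),
\]
with $y$ predictable for the filtration of $J$. At jump times, $y_t=M_t/M_{t-}\in[\varepsilon^2,\varepsilon^{-2}]$. By compensation this bound holds $\d t\otimes\d\Q_0$-almost everywhere, so we may assume that it holds everywhere. Under $\Q_\varepsilon$ the intensity of $J$ is $\lambda_t=t^py_t$. It is bounded, so $v^\varepsilon_t/t$ is bounded above, as well as bounded below by $\sigma^2$. Therefore
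\[
\alpha^0_t:=\frac{h_t}c,\qquad \alpha^1_t:=\frac1{k_2}\log\frac{\kappa(v^\varepsilon_t)^p}{\lambda_t},\qquad 0<t\le T,
\]
are bounded. Let $\bar\mu$ solve the linear equation
\[
\bar\mu_t=x_0+\int_0^t(\alpha^0_s+k_1\bar\mu_s)\d s-\E^{\Q_\varepsilon}[J_t].
\]
The density \eqref{density} built from $\alpha$, $\bar\mu$ and $v^\varepsilon$ is a function of $W$ times a function of $J$. Under the resulting measure, $J$ has law $\Q_\varepsilon$ and is independent of $W$. So $X_t$ has mean $\bar\mu_t$ and variance $v^\varepsilon_t$, and (MF) holds when $\mu_t$ is the law of $X_t$.

We apply Proposition \ref{prop:reduction} 2). Here $\Delta=0$, and $\mathcal S=\mathcal S_\varepsilon$ by the equality case of \eqref{gibbs}. Also $v^\varepsilon_T\to\sigma^2T$. The claim follows from \eqref{reduced} and \eqref{target} for all small $\varepsilon$.
\end{proof}

\subsection{The value of the producer}

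\begin{theorem}[Value]\label{thm:value}
There is a constant $K$, independent of $\kappa$, such that the following holds.
\begin{itemize}
\item[1).] If $p>1/2$, then $V^P_0=+\infty$.
\item[2).] If $p=1/2$, then $|V^P_0|\le K$ when $A\le3\sqrt3/2$, and $V_0^P=+\infty$ when $A>3\sqrt3/2$.
\item[3).] If $p<1/2$, then
\[
\Big|V^P_0-\frac{1-2p}{k_2}\,n^\star\Big|\le K,\qquad\text{where } n^\star:=(C_pA)^{1/(1-2p)} .
\]
\end{itemize}
The same statements hold if the producer is restricted to contracts \eqref{contract} with bounded $Z$ and $U$.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:upper} and Proposition \ref{prop:lower}, both values satisfy
\[
\sup_{n\in\{0,1,2,\dots\}}\Psi(n)-K\le k_2V^P_0\le\sup_{n\ge0}\Psi(n)+K .
\]
If $p>1/2$, then $\Psi(n)\to+\infty$. If $p=1/2$, then $\Psi(n)=n\log\frac{2A}{3\sqrt3}$. This proves 1) and 2). If $p<1/2$, then
\begin{equation}\label{scaling}
\Psi(zn^\star)=(1-2p)n^\star z(1-\log z),\qquad 1-(z-1)^2\le z(1-\log z)\le1 .
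\end{equation}
The maximum of $\Psi$ is thus $(1-2p)n^\star$. It is attained up to an error of at most one by $n=\lceil n^\star\rceil$ if $n^\star\ge1$, and by $n=0$ otherwise.
\end{proof}

\begin{remark}
We compare with two benchmarks.
\begin{itemize}
\item[-] \textit{Uniform tariffs.} These induce deterministic efforts, so $v_t=\sigma^2t+\E[J_t]$. Jensen's inequality gives
\[
\mathcal S\le n\big[1+\log\big(A(\sigma^2T+n)^p/n\big)\big].
\]
For $p<1$ the payoff is therefore at most $K(1+\kappa^{1/(1-p)})$. Individual tariffs are thus infinitely better for $1/2<p<1$. For $p<1/2$ they raise the growth exponent in $\kappa$ to $1/(1-2p)$.
\item[-] \textit{First best.} If (IC) is dropped, then (R) and Jensen's inequality give $\E[G^\alpha]\ge\hat R_0$, with equality for the contract that makes $G^\alpha=\hat R_0$. The proofs then apply with $\Gamma=0$, $c=1$ and $\rho=0$, which replaces $A$ by $e^{k_2\rho}A$. For $p<1/2$, the ratio of the second-best to the first-best value tends to $e^{-k_2\rho/(1-2p)}$ as $\kappa\to\infty$. For $p=1/2$ and $e^{-k_2\rho}<2A/(3\sqrt3)\le1$, the second-best value is finite and the first-best value is infinite.
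\end{itemize}
\end{remark}

\subsection{Shape of the optimal incentive policy}
We do not claim that the supremum is attained. The last result describes every asymptotically optimal sequence of contracts. When the value is infinite, it describes the contracts that are asymptotically best for their expected number of accidents.

\begin{theorem}[Arcsine law]\label{thm:shape}
Fix $p>0$ and all the data except $\kappa$. Consider a sequence of values of $\kappa$, possibly constant, and of feasible triples such that
\begin{equation}\label{efficient}
n:=\E[J_T]\to\infty\qquad\text{and}\qquad k_2\Pi\ge\Psi(n)-o(n).
\end{equation}
Then $(J_t/n)_{t\le T}$ converges in law, in the Skorokhod space, to $(L^\star_{\tau(t)})_{t\le T}$. Moreover,
\[
\frac{\Var(X_t)}{n^2}\longrightarrow\frac p{1+p}\,\tau(t)(1-\tau(t))\quad\text{uniformly in }t .
\]
If $p<1/2$ and $\kappa\to\infty$, then every sequence of feasible triples with $\Pi/V_0^P\to1$ satisfies \eqref{efficient}, and $n/n^\star\to1$.
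\end{theorem}

Sequences satisfying \eqref{efficient} exist for every $p$ by Proposition \ref{prop:lower}.

\begin{proof}
\textit{Step 1. Rescaling.} Corollary \ref{cor:upper} and \eqref{efficient} give $\Delta^2+v_T=o(n)$. So the number $r$ in \eqref{def:r} is $o(\sqrt n)$. Proposition \ref{prop:reduction} gives $\mathcal S\ge\Psi(n)-o(n)$. Index the sequence by $i$, and for $x=\tau(t)$ set
\[
L^i_x:=\Lambda_t/n,\qquad \bar L^i_x:=\E[L^i_x],\qquad V^i_x:=v_t/n^2 .
\]
Doob's inequality gives $\E\sup_t|J_t-\Lambda_t|^2\le4n$, so it is enough to study $L^i$ in place of $J/n$. With \eqref{def:r}, it also gives
\begin{equation}\label{close}
\E|L^i_1-1|^2\to0,\qquad \sup_x\big|(V^i_x)^{1/2}-\Var(L^i_x)^{1/2}\big|\to0 .
\end{equation}
The derivative of $L^i$ at $x=\tau(t)$ is $A\lambda_t/(na_t)$. Hence
\[
\frac{\mathcal S}n=1+\log(An^{2p-1})+p\int_0^1\log V^i\,\d\bar L^i-\E[\Ent(L^i)].
\]
Comparing with \eqref{def:Psi}, we find
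\begin{equation}\label{liminf}
\liminf_i\Big(p\int_0^1\log V^i\,\d\bar L^i-\E[\Ent(L^i)]\Big)\ge\log C_p-2p .
\end{equation}

\noindent\textit{Step 2. Compactness.} Since $0\le L^i\le L^i_1$, the functions $V^i$ are uniformly bounded by \eqref{close}. By \eqref{liminf}, $\E[\Ent(L^i)]$ is bounded. The functional $\Ent$ is bounded below. Its sublevel sets are compact in $C([0,1])$, by the Dunford--Pettis theorem and convexity. So the laws of the $L^i$ are tight.

Along any subsequence that converges in law, Skorokhod's representation lets us assume that $L^i\to L$ uniformly, almost surely. By \eqref{close}, $L_1=1$ and the variables $(L^i_1)^2$ are uniformly integrable. Thus $\sup_x|L^i_x-L_x|\to0$ in $L^2$. It follows that $\bar L^i\to\bar L$ and $V^i\to\Var(L)$ uniformly.

\medskip
\noindent\textit{Step 3. Identification of the limit.} Fatou's lemma gives $\E[\Ent(L)]\le\liminf_i\E[\Ent(L^i)]$. For every $\varepsilon>0$,
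\[
\limsup_i\int_0^1\log V^i\,\d\bar L^i\le\lim_i\int_0^1\log(V^i+\varepsilon)\,\d\bar L^i=\int_0^1\log(\Var(L)+\varepsilon)\,\d\bar L .
\]
Let $\varepsilon\downarrow0$. By \eqref{liminf}, $L$ attains equality in \eqref{fluid}. Lemma \ref{lem:fluid} shows that $L$ has the law of $L^\star$. The whole sequence therefore converges, and \eqref{moments} gives the limit of the variance.

\medskip
\noindent\textit{Step 4. The case $p<1/2$.} If $\kappa\to\infty$ and $\Pi/V^P_0\to1$, Theorem \ref{thm:value} gives $k_2\Pi=\Psi(n^\star)-o(n^\star)$. By Corollary \ref{cor:upper}, $\Psi(n)\ge\Psi(n^\star)-o(n^\star)$. The strictly concave function $z(1-\log z)$ has its maximum at $z=1$, so \eqref{scaling} forces $n/n^\star\to1$. Since $\Psi(n)\le\Psi(n^\star)$, condition \eqref{efficient} follows.
\end{proof}

\end{document}
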